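# On the cost of exponential twisting: a sharp threshold for black-box simulation of stationary Markov chains

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An exponential twist can be asymptotically efficient and still be useless, because no way of sampling from it is known. We determine when twisting can be carried out for a stationary, ergodic, aperiodic Markov chain whose simulator reveals only the values of the observable of interest. The twists are additive functionals whose summands have oscillation at most $a$. Every such chain has a critical value $\kappa\in[0,\infty]$, its escape rate from exponentially small sets. If $a<\kappa$, the standard cloning algorithm implements all these twists with work polynomial in the horizon $n$, and with work $O(n^2)$ if $a<\kappa/2$. If $a>\kappa$, every black-box procedure needs exponential work on some twist, for infinitely many $n$. No irreducibility, minorization, drift condition or reversibility is assumed. An example shows that the polynomial exponents cannot be improved.

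As a consequence, all bounded twists can be implemented with subexponential work if and only if they can be implemented with quadratic work. This happens exactly when the empirical measure satisfies a large deviation principle in the $\tau$-topology with a good rate function. For such chains and bounded observables, we obtain estimators for sample-path continuity sets that remain asymptotically efficient when work is counted.

*2020 Mathematics Subject Classification:* Primary 65C05; secondary 60F10, 60J05, 65C35.

*Keywords and Phrases:* Rare event simulation, exponential twisting, cloning algorithm, black-box complexity, large deviations, level crossing.

## 1. Introduction

A standard way to estimate a large deviation probability is to sample from an exponentially twisted distribution and to correct by a likelihood ratio. Sadowsky and Bucklew (1990) and Sadowsky (1996) gave conditions under which a subexponential number of samples suffices. Dieker and Mandjes (2005) sharpened these into a criterion that is, under mild regularity, necessary and sufficient. It needs little more than a large deviation principle (LDP) with a good rate function. Guyader and Touchette (2020) treat general changes of measure.

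In their closing section, Dieker and Mandjes identify two things that such criteria omit. The work spent on a sample is not counted. Moreover, the abstract twist still has to be turned into an algorithm. They regard this as a separate task for each model, and one that may not be feasible. The present paper asks when a single method accomplishes this task, and when no method does.

For a Markov chain, the classical implementation uses the principal eigenfunction of the twisted kernel (Bucklew et al., 1990), which is seldom available. The alternative is the *cloning* or *sequential Monte Carlo* algorithm, which only simulates the original chain; see Del Moral and Garnier (2005), Giardinà et al. (2006) and Chan and Lai (2011). Its relative variance grows linearly with the horizon under a two-sided mixing condition (Cérou et al., 2011), or under irreducibility, minorization, multiplicative drift and density conditions (Whiteley et al., 2012). These conditions are sufficient only. When they fail, they do not tell us whether cloning fails, nor whether another algorithm would succeed.

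Our main contribution is a threshold theorem for every stationary, ergodic, aperiodic chain $(Y_k)$, with marginal law $\pi$. Put

$$q_n(c):=\sup_{B:\ \pi(B)\le e^{-cn}}\mathbb P(Y_1\in B,\dots,Y_n\in B),\qquad \kappa:=\inf_{c>0}\ \liminf_{n\to\infty}\ -\frac1n\log q_n(c).\tag{1.1}$$

Consider twists by $\sum_{k<n}f_k(Y_k)$ with $0\le f_k\le a$. Cloning implements them with work $O(n^2)$ if $a<\kappa/2$, and with work at most $n^{\kappa/(\kappa-a)+o(1)}$ if $\kappa/2\le a<\kappa$. If $a>\kappa$, every procedure that sees the states only through the $f_k$ has exponential worst-case work along a sequence of horizons (Theorem 1). So, apart from the value $a=\kappa$, cloning is polynomial whenever any such procedure is subexponential. For each $\kappa\in(0,\infty)$, there is a chain on which no such procedure has smaller exponents (Theorem 2).

This gives two answers to the question of implementability. An LDP for the *observable* is not enough, even if the criterion of Dieker and Mandjes holds (Subsection 3.4). An LDP for the *empirical measure of the state*, in the $\tau$-topology and with a good rate function, is necessary and sufficient for all bounded twists to be implementable (Corollary 1).

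The obstacle in the proof is that the usual tools are missing. The transition laws may all be singular with respect to $\pi$, and the conditional moment generating functions need not be comparable across states. We use instead a stopping argument: a conditional expectation can be much larger than its mean only if the chain lingers in a small set. The same argument controls the population of clones.

Section 2 defines the computational model. The threshold theorem is proved and discussed in Section 3. Section 4 applies it to sample-path probabilities, including time-varying level crossing. Section 5 describes the limits of the results.

## 2. Preliminaries

The following assumption is in force throughout.

**Assumption 1** *The process $(Y_k)_{k\in\mathbb Z}$ is a stationary Markov chain on a Polish space $E$, with kernel $P$ and marginal law $\pi$. It is ergodic and aperiodic: if $m\ge1$ and $\mathbf 1_B(Y_0)=\mathbf 1_B(Y_m)$ almost surely, then $\pi(B)\in\{0,1\}$.*

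We write $\pi(\varphi)=\int\varphi\,d\pi$, $P^*\psi(y)=\mathbb E[\psi(Y_{-1})\mid Y_0=y]$ and $\operatorname{osc}f=\sup f-\inf f$. Sets and functions are measurable, and inequalities in the proofs hold $\pi$-almost everywhere. The letter $C$ denotes constants that may depend on the chain and on fixed parameters, but not on $n$. We call the number $\kappa$ in (1.1) the *escape rate*. Time reversal does not change it.

### 2.1 Twists and their cost

**Definition 1** *A* twist *of horizon $n$ and strength $a>0$ is a sum $\xi=\sum_{k=0}^{n-1}f_k(Y_k)$ with $f_k:E\to[0,a]$. Set $Z=Z(\xi):=\mathbb Ee^{\xi}$. The* twisted law *$\lambda^\xi$ of $(Y_0,\dots,Y_n)$ has density $e^\xi/Z$.*

Adding constants to the $f_k$ does not change $\lambda^\xi$, so only their oscillation matters. Importance sampling requires both samples from $\lambda^\xi$ and the number $Z$.

A *black-box procedure* can make two kinds of calls. It can generate a new state with law $\pi$. It can also select a state $y$ generated earlier and generate a state with law $P(y,\cdot)$. For each generated state it is told the value of an observable and nothing else. For a twist, the observable is $(f_0,\dots,f_{n-1})$. The procedure may be randomized and adaptive, and it may be designed with full knowledge of $P$, $\pi$, $n$ and $a$. Its *work* is the maximal number of calls.

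**Definition 2** *The* cost of twisting *$w_n(a)$ is the least work of a black-box procedure that, for every twist of horizon $n$ and strength $a$, returns a number in $[Z/2,2Z]$ with probability at least $2/3$.*

In the spirit of Glynn and Whitt (1992), we call an unbiased estimator of a probability $p_n$ *asymptotically efficient* if its work and its relative variance $\operatorname{Var}/p_n^2$ are both at most $e^{o(n)}$.

### 2.2 The cloning algorithm

Generation $k$ consists of $N$ paths $\zeta_k^1,\dots,\zeta_k^N\in E^{k+1}$, with empirical measure $\eta_k$. A function on $E$ is evaluated at the last state of a path.

Generation $0$ is an independent sample from $\pi$. Each member of generation $k+1$ independently selects a parent in generation $k$, with probabilities proportional to $e^{f_k}$, and appends one transition of $P$. For a bounded function $F$ on $E^{n+1}$, put

$$\hat Z_k:=\prod_{j<k}\eta_j(e^{f_j}),\qquad \hat\Gamma(F):=\hat Z_n\,\eta_n(F),\qquad \Gamma(F):=\mathbb E\big[e^{\xi}F(Y_0,\dots,Y_n)\big].$$

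This is a black-box procedure with work $N(n+1)$.

## 3. The cost of exponential twisting

Subsection 3.1 proves the threshold theorem, and Subsection 3.2 compares it with earlier conditions. The link with the LDP is made in Subsection 3.3. Subsection 3.4 shows that the bounds are attained.

### 3.1 Necessary and sufficient conditions

**Theorem 1** *Let Assumption 1 hold.*

*(i) Let $a<\kappa$, and let $p\in(1,2]$ satisfy $pa<\kappa$. There is a constant $C$, depending only on the chain, $a$ and $p$, with the following property. For every twist of horizon $n$ and strength $a$, every $F$ with $|F|\le1$, and every $N$ with $N^{p-1}\ge Cn$, the estimator $\hat\Gamma(F)$ is unbiased and*

$$\mathbb E\,|\hat\Gamma(F)-\Gamma(F)|^p\le CnN^{1-p}Z^p.\tag{3.1}$$

*The law of $\zeta_n^1$ is within $(CnN^{1-p})^{1/p}$ of $\lambda^\xi$ in total variation. In particular,*

$$w_n(a)=O(n^2)\ \text{ if }a<\kappa/2,\qquad w_n(a)\le n^{\kappa/(\kappa-a)+o(1)}\ \text{ if }\kappa/2\le a<\kappa.$$

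*(ii) Let $a>\kappa$. There is $c>0$ such that $w_n(a)\ge e^{cn}/3$ for infinitely many $n$. The same bound holds for the work of any black-box procedure that, for every twist of strength $a$, outputs generated states whose joint law is within $1/3$ of $\lambda^\xi$.*

The proof needs four lemmas. For $b>0$, let $\mathcal C_b$ be the class of functions $\varphi_0$ that begin a sequence $\varphi_0,\varphi_1,\dots$ of nonnegative functions with

$$\varphi_j\le e^bP\varphi_{j+1}\ \text{ and }\ \pi(\varphi_j)\le1\ \text{ for all }j,\qquad \varphi_j\le1\ \text{ for all large }j.\tag{3.2}$$

This class is convex, increases with $b$, and contains $1$. Its members are bounded, and it contains every nonnegative function that lies below a member. Define $\mathcal C_b^*$ in the same way with $P^*$ in place of $P$.

**Lemma 1** *If $p\ge1$ and $pb<\kappa$, then $\mathcal C_b$ and $\mathcal C_b^*$ are bounded in $L^p(\pi)$.*

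**Proof.** By time reversal it suffices to treat $\mathcal C_b$. Choose $b_1<\kappa$ and $c\in(0,1)$ with $p(b+c)<(1-c)b_1$. Given a sequence as in (3.2), define the bounded stopping time

$$\sigma:=\min\{j\ge0:\varphi_j(Y_j)\le e^{cj}\}.$$

The process $e^{bj}\varphi_j(Y_j)$ is a submartingale. Hence $\varphi_0(Y_0)\le\mathbb E[e^{(b+c)\sigma}\mid Y_0]$, and so $\pi(\varphi_0^p)\le\mathbb Ee^{p(b+c)\sigma}$.

If $\sigma>m$, then $Y_j\in B:=\bigcup_{i\ge cm}\{\varphi_i>e^{ci}\}$ for all $j$ with $cm\le j\le m$. The number $m'$ of these $j$ lies between $(1-c)m$ and $m$. Markov's inequality gives $\pi(B)\le e^{-c^2m}/(1-e^{-c})$. Therefore

$$\mathbb P(\sigma>m)\le q_{m'}(c^2/2)\le e^{-(1-c)b_1m}$$

for all $m\ge m_0$, where $m_0$ does not depend on the sequence. This bounds $\mathbb Ee^{p(b+c)\sigma}$ uniformly. □

The next lemma bounds products of the two kinds of functions. Hölder's inequality would not reach the threshold $\kappa$ here.

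**Lemma 2** *If $p\ge1$, $pb<\kappa$ and $b'<\kappa$, then $\sup\{\pi(\psi\varphi^p):\varphi\in\mathcal C_b,\ \psi\in\mathcal C^*_{b'}\}<\infty$.*

**Proof.** We may increase $b'$ so that $pb<b'<\kappa$. By Lemma 1, $\mathcal C^*_{b'}$ is uniformly integrable. Choose $R$ such that $\pi((\psi-R)^+)\le e^{-b'}$ for all its members.

For $\psi\in\mathcal C^*_{b'}$, put $\psi':=e^{b'}P^*(\psi-R)^+$. Then $\pi(\psi')\le1$ and $\psi'\le e^{b'}P^*\psi$, so $\psi'\in\mathcal C^*_{b'}$. Also $P^*\psi\le R+e^{-b'}\psi'$.

For a sequence as in (3.2), Jensen's inequality gives $\varphi_0^p\le e^{pb}P(\varphi_1^p)$. Thus

$$\pi(\psi\varphi_0^p)\le e^{pb}R\,\pi(\varphi_1^p)+e^{pb-b'}\pi(\psi'\varphi_1^p).$$

Since $\varphi_1\in\mathcal C_b$, Lemma 1 bounds the first term by a constant $C$. Iterate until $\varphi_j\le1$. The result is $\pi(\psi\varphi_0^p)\le1+C/(1-e^{pb-b'})$. □

We also need a uniform form of mixing. Call a sequence of sets $(A^j)_{j\ge1}$ *predictable* if, for each $t\ge1$, there are sets $A^j_t$ with

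$$\lim_{j\to\infty}\mathbb P\big(\mathbf 1_{A^j}(Y_0)\ne\mathbf 1_{A^j_t}(Y_t)\big)=0.$$

Call it *trivial* if $\pi(A^j)(1-\pi(A^j))\to0$. Predictability is preserved under complements, termwise intersections, and passage to any sequence of indices tending to infinity.

The idea that a property of small sets upgrades ergodicity to uniform mixing also underlies the spectral gap theorems of Miclo (2015) and Glück (2020). Bradley (2005) surveys related results on mixing coefficients.

**Lemma 3** *(a) If $\kappa>0$, every predictable sequence is trivial.*

*(b) For any stationary Markov chain whose predictable sequences are all trivial,*

$$\alpha_m:=\sup_{0\le\varphi\le1}\operatorname{Var}_\pi(P^m\varphi)\to0.$$

**Proof.** (a) Let $\mathcal S$ be the set of positive limits of $\pi(A^j)$ along predictable sequences, and put $s_*:=\inf\mathcal S$. We first show that $s_*>0$.

Fix $c>0$ with $3c<\kappa$. Let $s\in\mathcal S$ and $n:=\lceil\log(1/s)/(2c)\rceil$. If $s$ is small enough, then $ns<e^{-cn}$ and $q_n(c)\le e^{-3cn}$. As $j\to\infty$, the set $\bigcup_{t=1}^nA_t^j$ has measure at most $ns+o(1)$, and it contains $Y_1,\dots,Y_n$ with probability at least $s-o(1)$. This gives $e^{-2cn}\le s\le e^{-3cn}$, which is impossible.

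Now suppose that a nontrivial predictable sequence exists. Then $s_*\le1/2$, and there is a predictable sequence with $\pi(A^j)\to s\in[s_*,2s_*)$. In particular $0<s<1$. The number $s$ is not a sum of two elements of $\mathcal S$, so

$$\min\{\pi(A^i\cap A^j),\ \pi(A^i\setminus A^j)\}\to0\qquad(i,j\to\infty).\tag{3.3}$$

By Ramsey's theorem we may pass to a subsequence along which $\pi(A^i\cap A^j)\ge s/2$ holds for all pairs $i\ne j$ or for none. In the second case (3.3) makes the sets asymptotically disjoint, which is impossible as $s>0$. So $\pi(A^i\triangle A^j)\to0$, and the $A^j$ converge in measure to a set $A_0$.

For each $t$, the sets $A_t^j$ then converge to a set $A_t$ of measure $s$, with $\mathbf 1_{A_0}(Y_0)=\mathbf 1_{A_t}(Y_t)$ almost surely. Stationarity gives

$$\mathbf 1_{A_t}(Y_0)=\mathbf 1_{A_{t+m}}(Y_m)\quad\text{almost surely}.$$

Each $A_t$, viewed as a constant sequence, is therefore predictable. As in (3.3), any two of the $A_t$ are equal or disjoint up to null sets. Hence $A_t=A_{t+m}$ for some $t$ and some $m\ge1$. This contradicts Assumption 1.

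(b) The sequence $\alpha_m$ is nonincreasing. Suppose that $\alpha_m>\delta>0$ for all $m$. Given $j$, choose $0\le\varphi\le1$ with $\operatorname{Var}_\pi(P^{j^2}\varphi)>\delta$. The numbers $\|P^m\varphi\|_2^2$ decrease and lie in $[0,1]$. So there is $m\in\{j,2j,\dots,j^2\}$ with $\|P^{m-j}\varphi\|_2^2-\|P^m\varphi\|_2^2\le1/j$.

Put $g_t:=P^{m-t}\varphi$ for $0\le t\le j$. Then $\operatorname{Var}_\pi(g_0)>\delta$, and

$$\mathbb E(g_t(Y_t)-g_0(Y_0))^2=\|g_t\|_2^2-\|g_0\|_2^2\le1/j.$$

For $x\in[0,1]$, let $G(x):=\pi(g_0>x)$ and

$$D(x):=\sum_{t=1}^j2^{-t}\,\mathbb P\big(\mathbf 1_{\{g_0>x\}}(Y_0)\ne\mathbf 1_{\{g_t>x\}}(Y_t)\big).$$

Then $\int_0^1D\le j^{-1/2}$. The integral $\int_0^1G(1-G)$ is half the mean distance between two independent copies of $g_0(Y_0)$, so it is at least $\operatorname{Var}_\pi(g_0)>\delta$. Hence $G(1-G)\ge\delta/2$ on a set of Lebesgue measure at least $2\delta$. This set contains a point $x$ with $D(x)\le j^{-1/2}/\delta$. The sets $A^j:=\{g_0>x\}$ obtained in this way form a nontrivial predictable sequence. □

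For a twist of horizon $n$, write $Z_{s,t}:=\mathbb E\exp\sum_{j=s}^{t-1}f_j(Y_j)$ and

$$l_k(y):=\mathbb E\Big[e^{\sum_{0\le j<k}f_j(Y_j)}\,\Big|\,Y_k=y\Big],\qquad u_k(y):=\mathbb E\Big[e^{\sum_{k\le j<n}f_j(Y_j)}\,\Big|\,Y_k=y\Big].$$

Empty sums are zero. We have $l_k\le e^aP^*l_{k-1}$ and $Pu_{k+1}\le u_k\le e^aPu_{k+1}$. Since $f_j\ge0$, the means $\pi(l_k)$ increase with $k$ and the means $\pi(u_k)$ decrease. Consequently,

$$l_k/\pi(l_k)\in\mathcal C_a^*,\qquad u_k/\pi(u_k)\in\mathcal C_a.\tag{3.4}$$

**Lemma 4** *If $a<\kappa$, there is a constant $C$ such that, for all twists of strength $a$ and all $0\le k\le n$,*

$$C^{-1}Z_{0,k}Z_{k,n}\le Z_{0,n}\le CZ_{0,k}Z_{k,n}.$$

**Proof.** The Markov property gives $Z_{0,n}=\pi(l_ku_k)$. The upper bound follows from (3.4) and Lemma 2.

By Lemma 1, there is $M$ such that every member $\varphi$ of $\mathcal C_a\cup\mathcal C_a^*$ with mean one has $\pi(\varphi\wedge M)\ge3/4$. By Lemma 3, there is $m$ with $M^2\sqrt{\alpha_m}\le1/16$. Put $\psi:=l_k/\pi(l_k)$ and $\varphi:=u_{k+m}/\pi(u_{k+m})$. Then

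$$\pi(\psi P^m\varphi)\ge\pi\big((\psi\wedge M)\,P^m(\varphi\wedge M)\big)\ge\tfrac9{16}-\tfrac1{16}=\tfrac12.$$

Since $u_k\ge P^mu_{k+m}$ and $\pi(u_{k+m})\ge e^{-am}Z_{k,n}$, the lower bound follows. □

**Proof of Theorem 1.** *The sufficient condition.* We start from the standard martingale decomposition (Del Moral, 2004). Let

$$v_k(Y_0,\dots,Y_k):=\mathbb E\Big[e^{\sum_{k\le j<n}f_j(Y_j)}F(Y_0,\dots,Y_n)\,\Big|\,Y_0,\dots,Y_k\Big],$$

so that $|v_k|\le u_k$. Given the earlier generations, $\hat Z_k$ is known, and the $v_k(\zeta_k^i)$ are independent with mean $\eta_{k-1}(v_{k-1})/\eta_{k-1}(e^{f_{k-1}})$. Hence $\hat Z_k\eta_k(v_k)$ is a martingale with mean $\Gamma(F)$ and final value $\hat\Gamma(F)$. This proves unbiasedness.

Reveal the clones one at a time. Then $\hat\Gamma(F)-\Gamma(F)$ is a sum of $N(n+1)$ martingale differences, each equal to $\hat Z_k/N$ times a conditionally centered $v_k(\zeta_k^i)$. For martingale differences $d_i$ and $1\le p\le2$, von Bahr and Esseen (1965) prove $\mathbb E|\sum d_i|^p\le2\sum\mathbb E|d_i|^p$. Centering costs a factor of at most $2^p$. We obtain

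$$\mathbb E|\hat\Gamma(F)-\Gamma(F)|^p\le8N^{1-p}\sum_{k=0}^n\mu_k(u_k^p),\qquad\text{where }\ \mu_k(\varphi):=\mathbb E\big[\hat Z_k^p\,\eta_k(\varphi)\big].\tag{3.5}$$

The point is that Lemma 2 applies to the measures $\mu_k$ on $E$. We have $\mu_0=\pi$ and, for $\varphi\ge0$,

$$\mu_{k+1}(\varphi)=\mathbb E\big[\hat Z_k^p\,\eta_k(e^{f_k})^{p-1}\,\eta_k(e^{f_k}P\varphi)\big]\le e^{pa}\mu_k(P\varphi).$$

So $\mu_k$ has a density $\psi_k$ with respect to $\pi$, and $\psi_{k+1}\le e^{pa}P^*\psi_k$. The masses $m_k:=\mathbb E\hat Z_k^p$ increase from $m_0=1$. Therefore $\psi_k/m_k\in\mathcal C^*_{pa}$.

Put $r_k:=m_k/Z_{0,k}^p$. By (3.4) and Lemmas 2 and 4,

$$\mu_k(u_k^p)\le Cm_kZ_{k,n}^p\le C'r_kZ^p.$$

Since $r_n\le e^{pa}r_{n-1}$, (3.5) becomes

$$\mathbb E|\hat\Gamma(F)-\Gamma(F)|^p\le C_1nN^{1-p}Z^p\max_{k<n}r_k,\tag{3.6}$$

where $C_1$ depends only on the chain, $a$ and $p$.

Let $N^{p-1}\ge4C_1n$. We have $r_0=1$. If $r_j\le4$ for all $j<k$, then (3.6) with horizon $k$ and $F=1$ gives $\|\hat Z_k/Z_{0,k}-1\|_p\le1$, and so $r_k\le2^p\le4$. By induction, (3.1) holds with $C=4C_1$.

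For $0\le F\le1$, exchangeability and unbiasedness give

$$|\mathbb EF(\zeta_n^1)-\lambda^\xi(F)|=\big|\mathbb E[\eta_n(F)(1-\hat Z_n/Z)]\big|\le\|1-\hat Z_n/Z\|_p.$$

This is the total variation bound. Finally, $N=\lceil(12Cn)^{1/(p-1)}\rceil$ and Markov's inequality yield $w_n(a)=O(n^{p/(p-1)})$. Take $p=2$ if $2a<\kappa$, and let $p\uparrow\kappa/a$ otherwise.

*The necessary condition.* For a set $B$, let $\xi_B:=a\sum_{k<n}\mathbf 1_B(Y_k)$. We claim that

$$Z(\xi_B)>4\quad\Longrightarrow\quad w_n(a)\ge\frac1{3\pi(B)}.\tag{3.7}$$

Run a procedure of work $w$ on the twists $0$ and $\xi_B$ with the same randomness. The two runs agree until a state in $B$ is generated. In the first run the procedure learns nothing about the states, so each generated state has law $\pi$. Thus $B$ is hit with probability at most $w\pi(B)$. The acceptable answers for the two twists are disjoint, so the runs must differ with probability at least $1/3$. This proves (3.7).

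Moreover, a path with law $\lambda^{\xi_B}$ visits $B$ with probability at least $1-1/Z(\xi_B)>3/4$. An approximate sampler must therefore also hit $B$ with probability at least $1/3$.

If $a>\kappa$, there are $c>0$ and $b<a$ with $q_n(c)>e^{-bn}$ for infinitely many $n$. For such $n$, some $B$ has $\pi(B)\le e^{-cn}$ and $Z(\xi_B)\ge e^{(a-b)n}$. Now apply (3.7). □

### 3.2 Relation with earlier conditions

The escape rate is often easy to bound.

*Contraction in $L^2$.* Suppose that $\|P\varphi\|_2\le r\|\varphi\|_2$ whenever $\pi(\varphi)=0$. The operator $\mathbf 1_BP\mathbf 1_B$ then has norm at most $r+\pi(B)$, so $\kappa\ge\log(1/r)$. Equality holds if $\pi$ has no atoms and $P(y,\cdot)=r\delta_y+(1-r)\pi$, since this chain stays in $B$ with probability at least $\pi(B)r^{n-1}$. Thus even a uniformly ergodic reversible chain can have a finite threshold.

*Hyperboundedness.* Suppose that some $P^m$ is bounded from $L^2$ to $L^q$, with $q>2$. Then $\|\mathbf 1_BP^m\|_{2\to2}\le C\pi(B)^{1/2-1/q}$, so $\kappa=\infty$. For bounded twists, this covers the mixing condition of Cérou et al. (2011), which forces $P^m(y,\cdot)\le C\pi$.

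It also covers countably many independent copies of a stationary Gaussian autoregression of order one with nonzero coefficient, by Gaussian hypercontractivity. There every $P^m(y,\cdot)$ is singular with respect to $\pi$, so no minorization holds on a set of positive measure, and the theory of Whiteley et al. (2012) does not apply. On the other hand, that theory allows fixed initial states and some unbounded potentials, which ours does not.

Angeli et al. (2021) analyze cloning in continuous time under a stability assumption on the twisted semigroup. Schweizer (2012) obtains $L^p$ stability from spectral gaps and hyperboundedness, for moves that preserve the current target law. A comparison between the size of the potential and a rate of return appears as a sufficient condition for Fleming–Viot systems in Champagnat and Villemonais (2021). Theorem 1 identifies the rate for which such a comparison is also necessary.

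### 3.3 Smoothness considerations

To pass from twists to probabilities, we need lower bounds on those probabilities. We obtain them from the spectral method of Nagaev (1957), developed for irreducible chains by Kontoyiannis and Meyn (2005). Here the classes $\mathcal C_b$ supply the norm.

If $\operatorname{osc}f\le a<\kappa$, then Lemma 4 and Fekete's lemma give a number $\Lambda(f)$ with

$$C^{-1}e^{n\Lambda(f)}\le\mathbb E\,e^{\sum_{k<n}f(Y_k)}\le Ce^{n\Lambda(f)}\qquad(n\ge1).\tag{3.8}$$

The constant depends only on the chain and $a$.

**Proposition 1** *Let $\operatorname{osc}f<\kappa$, and let $g:E\to\mathbb R^d$ be bounded. There are $r<1$ and zero-free analytic functions $c,\rho$ near $0\in\mathbb C^d$ such that, uniformly near $0$,*

$$\mathbb E\exp\sum_{k<n}(f+z\cdot g)(Y_k)=c(z)\rho(z)^n(1+O(r^n)).$$

*In particular, $\Lambda(f+z\cdot g)=\log\rho(z)$ is analytic in real $z$ near $0$.*

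**Proof.** We may assume that $0\le f\le a$ with $0<a<\kappa$. Fix $b>a$ and $p>1$ with $pb<\kappa$. Let $T\varphi:=e^{f-\Lambda(f)}P\varphi$, and note that $\Lambda(f)\ge0$.

*Eigenfunctions.* By (3.4) and (3.8), $T^n1\in C\mathcal C_a$ and $T^{*n}1\in C\mathcal C_a^*$, and their means are at least $1/C$. By Lemma 1, their Cesàro averages have weak limit points $u$ and $l$ in $L^p$. These are nonnegative and nonzero, with $Tu=u$ and $T^*l=l$.

If $u(Y_0)=0$, then $u(Y_1)=0$ almost surely. Stationarity and Assumption 1 give $u>0$, and likewise $l>0$. Passing to the limit in Lemma 2 gives

$$\pi(l\varphi^p)\le C\quad\text{and}\quad\pi(l\varphi)\le C\qquad(\varphi\in\mathcal C_b).\tag{3.9}$$

Hence $\pi((l\wedge M)u)$ is bounded in $M$. We may therefore scale $u$ so that $\pi(lu)=1$.

The kernel $Q\varphi:=T(u\varphi)/u$ has the invariant law $\pi':=lu\,\pi$. The finite-dimensional laws of the stationary $Q$-chain are equivalent to those of $(Y_k)$. The two chains thus have the same predictable sequences and the same trivial ones. By Lemma 3 and truncation, $Q^m\varphi\to\pi'(\varphi)$ in $L^1(\pi')$, uniformly over any uniformly integrable family.

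*A norm.* For bounded complex $\varphi$, let $\|\varphi\|:=\inf\{s>0:|\varphi|/s\in\mathcal C_b\}$. This is a norm, and $\pi(|\varphi|)\le\|\varphi\|\le\|\varphi\|_\infty$. Multiplication by a bounded function $\chi$ has norm at most $\|\chi\|_\infty$. Since $|T\varphi|\le e^bP(e^{a-b}|\varphi|)$, the definition (3.2) gives

$$\|T\varphi\|\le\max\{e^{a-b}\|\varphi\|,\ \pi(|T\varphi|)\}.\tag{3.10}$$

By Lemma 2, $\pi(|T^m\varphi|)\le\pi(|\varphi|\,T^{*m}1)\le C\|\varphi\|$. Together with (3.10), this shows that $\sup_m\|T^m\|<\infty$.

*Contraction.* Let $K:=\{\varphi:\|\varphi\|<1,\ \pi(l\varphi)=0\}$. For $\varphi\in K$ and any set $D$, (3.9) and Hölder's inequality give

$$\pi'(|\varphi/u|\mathbf 1_D)\le C\pi(l\mathbf 1_D)^{1-1/p}.$$

So the functions $\varphi/u$ are uniformly integrable under $\pi'$, and they have mean zero. Hence $\pi(l|T^m\varphi|)=\pi'(|Q^m(\varphi/u)|)\to0$ uniformly on $K$.

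The functions $T^m\varphi$ are bounded in $L^p(\pi)$ by Lemma 1, and $l>0$. Therefore $\pi(|T^m\varphi|)\to0$ uniformly on $K$. Iterating (3.10), we conclude that $\|T^m\varphi\|\to0$ uniformly on $K$.

*Perturbation.* Pass to the completion. The functional $\varphi\mapsto\pi(l\varphi)$ is continuous and $T$-invariant, and $T$ has spectral radius less than one on its kernel. So $1$ is a simple eigenvalue of $T$, and the rest of the spectrum lies in a smaller disc. A simple isolated eigenvalue and its projection vary analytically under the analytic perturbation $e^{z\cdot g}T$ (Kato, 1976, Section VII.1.3). This gives the expansion of $\pi((e^{z\cdot g}T)^n1)$, and (3.8) shows that $c(0)\ne0$. □

Let $L_n:=n^{-1}\sum_{k<n}\delta_{Y_k}$. The $\tau$-topology on the probability measures on $E$, and the $\sigma$-field we use there, are generated by the maps $\mu\mapsto\mu(f)$ with $f$ bounded and measurable.

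**Corollary 1** *Under Assumption 1, the following are equivalent.*

*(a) $w_n(a)\le e^{o(n)}$ for every $a$.*

*(b) $w_n(a)=O(n^2)$ for every $a$.*

*(c) $\kappa=\infty$.*

*(d) $L_n$ satisfies the LDP in the $\tau$-topology with a good rate function.*

**Proof.** Theorem 1 shows that (a), (b) and (c) are equivalent.

Assume (c). By Proposition 1, $\Lambda$ is finite and differentiable on every finite-dimensional space of bounded functions. This yields the LDP in the algebraic dual of the bounded functions, with the good rate function $\Lambda^*(\mu)=\sup_f[\mu(f)-\Lambda(f)]$ (Dembo and Zeitouni, 1998, Corollary 4.6.11). As in their proof of Sanov's theorem, it remains to check that any $\mu$ with $\Lambda^*(\mu)<\infty$ is a probability measure.

We have $\mu(f)\le[\Lambda^*(\mu)+\Lambda(\theta f)]/\theta$ for $\theta>0$. Letting $\theta\to\infty$ gives $\mu(f)\le\sup f$, so $\mu$ is positive with mass one. Let $B_j\downarrow\emptyset$. By (3.8), for every $n$,

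$$\Lambda(\theta\mathbf 1_{B_j})\le n^{-1}\log\big[C(1+n\pi(B_j)e^{\theta n})\big].$$

Hence $\Lambda(\theta\mathbf 1_{B_j})\to0$, and $\lim_j\mu(\mathbf 1_{B_j})\le\Lambda^*(\mu)/\theta$ for all $\theta$. So $\mu$ is countably additive, and (d) holds.

Now assume (d), and suppose that $\kappa<\infty$. There are $c>0$, $b<\infty$, integers $n_1<n_2<\cdots$ and sets $B_j$ with $\pi(B_j)\le e^{-cn_j}$ and $\mathbb P(L_{n_j}(B_j)=1)\ge e^{-bn_j}$. After removing the null set $\limsup B_j$, the sets $D_J:=\bigcup_{j\ge J}B_j$ decrease to $\emptyset$.

By the large deviation upper bound, each closed set $\{\mu:\mu(D_J)=1\}$ meets the compact set on which the rate function is at most $b+1$. These closed sets decrease, so one probability measure gives mass one to every $D_J$. This is impossible. □

**Remark.** Condition (c) is a measure-theoretic relative of the hyper-exponential recurrence used by Wu (2001) for strong Feller processes. For other conditions leading to (d), see Bryc and Dembo (1996), Wu (2000) and de Acosta (2022). By Corollary 1, any proof of (d) for a chain satisfying Assumption 1 also proves that cloning has quadratic cost. □

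### 3.4 An example

Fix $\kappa_0\in(0,\infty)$. Divide time into independent cycles, with length $\ell\ge1$ having probability proportional to $e^{-\kappa_0\ell}$. The state $(\ell,j,U)$ consists of the length of the current cycle, the position $j\le\ell$ within it, and a uniform variable on $[0,1]$ drawn afresh at each step. In equilibrium, each pair $(\ell,j)$ has probability $c_0e^{-\kappa_0\ell}$ for a constant $c_0$. Assumption 1 holds.

**Theorem 2** *This chain has $\kappa=\kappa_0$, and*

$$w_n(a)=\begin{cases}\Theta(n^2),&0<a<\kappa/2,\\ n^{\kappa/(\kappa-a)+o(1)},&\kappa/2\le a<\kappa,\\ e^{an+o(n)},&a>\kappa.\end{cases}$$

**Proof.** The set $\{\ell=n\}$ has measure $c_0ne^{-\kappa_0n}$, and it contains $Y_1,\dots,Y_n$ with probability at least $c_0e^{-\kappa_0n}$. So $\kappa\le\kappa_0$.

Conversely, let $\pi(B)\le e^{-cn}$ and $K:=\lceil2\kappa_0/c\rceil$. Call a cycle short if $\ell\le n/K$. At a position in a short cycle, the $U$-section of $B$ has measure at most $e^{-cn/2}/c_0$. If at least $K$ of the times $1,\dots,n$ lie in short cycles, the conditional probability of staying in $B$ is therefore $O(e^{-\kappa_0n})$.

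Otherwise at most $2K+2$ cycles meet these times. Each time starts a cycle independently with probability $1-e^{-\kappa_0}$, so this case has probability at most $e^{-\kappa_0n+o(n)}$. Hence $\kappa=\kappa_0$.

The first two upper bounds come from Theorem 1. The third is attained by direct Monte Carlo, because $\mathbb Ee^{2\xi}\le e^{an}Z^2$.

For the first lower bound, take $f_k=a\mathbf 1_{\{U\le s\}}$. Each call reveals an independent Bernoulli($s$) variable, and $Z=(1+s(e^a-1))^n$. For a large constant $D$, the choices $s=1/2$ and $s=1/2+D/n$ give values of $Z$ with ratio above $4$. By Pinsker's inequality, distinguishing them takes at least a constant times $n^2$ calls.

For the other two, apply (3.7) to $B=\{\ell=m\}$, which has measure $c_0me^{-\kappa m}$. If $a<\kappa$, take $m=\lfloor(\log n)/(\kappa-a)\rfloor-D$. Counting the complete cycles of length $m$ gives

$$Z(\xi_B)\ge1+(e^{am}-1)(n-m+1)c_0e^{-\kappa m}.$$

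This exceeds $4$ for a large constant $D$ and all large $n$, while $\pi(B)=O(n^{-\kappa/(\kappa-a)}\log n)$.

If $a>\kappa$, take $m=\lfloor an/\kappa\rfloor-D$, which is at least $n$ for large $n$. Then $Z(\xi_B)\ge c_0e^{an-\kappa m}>4$ for large $D$, while $\pi(B)=O(ne^{-an})$. □

The same chain shows that an efficient twist need not make a probability accessible. Fix $\gamma\in(0,1)$. Let $I$ be the Legendre transform of $\log\cosh\theta$, and take $\kappa=I(\gamma)$. Let $h=\operatorname{sign}(U-1/2)$. Let $h_n$ equal $\gamma$ on $\{\ell=n\}$ and $h$ elsewhere. Denote the corresponding sums over $n$ steps by $S_n$ and $S_n'$.

The first $n$ steps meet a cycle of length $n$ with probability at most $2c_0ne^{-\kappa n}$. Since $\theta\gamma-\log\cosh\theta\le\kappa$,

$$(1-o(1))\cosh^n\theta\le\mathbb Ee^{\theta S_n'}\le(1+2c_0n)\cosh^n\theta.$$

By the Gärtner–Ellis theorem, $S_n/n$ and $S_n'/n$ satisfy the same LDP, with rate function $I$. For the set $[\gamma,\infty)$ and $\tanh\theta=\gamma$, the criterion of Dieker and Mandjes,

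$$\inf_x[I(x)-\theta x]+\inf_{x\ge\gamma}[I(x)+\theta x]=2I(\gamma),$$

holds for both sequences.

However, $\mathbb P(S_n\ge\gamma n)=O(n^{-1/2}e^{-\kappa n})$ by Stirling's formula, whereas $\mathbb P(S_n'\ge\gamma n)\ge c_0e^{-\kappa n}$. The values of $h$ carry no information about $\ell$, so the proof of (3.7) applies. Consider a black-box procedure that is not told which observable it faces, and that estimates each probability within a factor $2$ with probability $2/3$. For large $n$, it needs at least $e^{nI(\gamma)}/(3c_0n)$ calls. This is the exponential cost of direct Monte Carlo.

## 4. Application: sample-path probabilities

Dieker and Mandjes apply their criterion to random walks with independent increments. We now consider walks whose increments are a bounded function of the chain. The estimators use neither an eigenfunction nor the rate function.

### 4.1 Preliminaries

Let $h:E\to\mathbb R^d$ be the observable, with $H:=\sup|h|<\infty$. Put $S_k:=\sum_{j<k}h(Y_j)$. Let $X_n$ be the polygonal path on $[0,1]$ with $X_n(k/n)=S_k/n$, and let $\nu_n$ be its law on $C([0,1],\mathbb R^d)$. We abbreviate $\Lambda(\theta\cdot h)$ to $\Lambda(\theta)$.

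Like Sadowsky and Bucklew (1990), we combine several twists. A pilot stage replaces knowledge of their normalizing constants.

**Proposition 2** *Let $2a<\kappa$. Let $\xi_1,\dots,\xi_m$ be twists of horizon $n$ and strength $a$ whose summands are known functions of $h$. Put $W_i:=e^{\xi_i}/Z(\xi_i)$. Suppose that $\max_iW_i\ge1/V$ on $\{X_n\in A\}$. Then there is an unbiased black-box estimator of $\nu_n(A)$ with work at most $Cmn^3$ and variance at most $2m^2V^2$.*

**Proof.** In all runs use $N=\lceil16Cn\rceil$ clones, with $C$ from Theorem 1 for $p=2$. Let $z_i$ be the median of $\lceil32an\rceil$ independent copies of $\hat Z_n$ for $\xi_i$. Each copy is within a factor $2$ of $Z(\xi_i)$ with probability at least $3/4$. By Hoeffding's inequality, $z_i$ fails to be so with probability at most $e^{-4an}$.

Let $R$ be the largest of the ratios $z_i/Z(\xi_i)$ and their inverses. Always $R\le e^{an}$, so $\mathbb ER^4\le16+m$.

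Let $D_i$ be the set of paths for which $X_n\in A$ and $i$ is the first index maximizing $e^{\xi_i}/z_i$. With a fresh run for each twist, form

$$\sum_{i=1}^m\hat\Gamma_i\big(e^{-\xi_i}\mathbf 1_{D_i}\big).$$

Given the pilot stage, this has mean $\nu_n(A)$. On $D_i$ we have $W_i\ge R^{-2}\max_jW_j$, and so $e^{-\xi_i}\le R^2V/Z(\xi_i)$. By (3.1), the conditional variance is at most $mR^4V^2/16$. Now take expectations. □

### 4.2 Continuity sets

For $\theta=(\theta_1,\dots,\theta_j)\in(\mathbb R^d)^j$, put

$$\langle\theta,x\rangle:=\sum_{i=1}^j\theta_i\cdot\Big(x\big(\tfrac ij\big)-x\big(\tfrac{i-1}j\big)\Big),\qquad J_\theta(x):=\langle\theta,x\rangle-\frac1j\sum_{i=1}^j\Lambda(\theta_i).$$

Let $\theta^1,\theta^2,\dots$ enumerate all such vectors with rational entries, over all $j$. Let $\mathcal K$ be the compact set of $H$-Lipschitz paths starting at $0$. Define $I:=\sup_iJ_{\theta^i}$ on $\mathcal K$, and $I:=\infty$ elsewhere.

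**Theorem 3** *Let Assumption 1 and the equivalent conditions of Corollary 1 hold, and let $h$ be bounded. Then $\nu_n$ satisfies the LDP with the good rate function $I$. Let $A$ be a Borel set with $\inf_{A^o}I=\inf_{\overline A}I<\infty$. If $m(n)\to\infty$ slowly enough, the estimator of Proposition 2 with the twists $n\langle\theta^i,X_n\rangle$, $i\le m(n)$, is asymptotically efficient, work included.*

**Proof.** Up to an additive constant, $n\langle\theta,X_n\rangle$ is a twist whose strength is bounded in $n$. By Lemma 4 and (3.8),

$$\frac1n\log\mathbb Ee^{n\langle\theta,X_n\rangle}\to\frac1j\sum_{i=1}^j\Lambda(\theta_i).\tag{4.1}$$

The limit is differentiable by Proposition 1, so the Gärtner–Ellis theorem gives the LDP on each grid. Since $X_n\in\mathcal K$, the Dawson–Gärtner theorem and the inverse contraction principle give the LDP with rate function $I$ (Dembo and Zeitouni, 1998, Theorems 4.6.1 and 4.2.4). Hence $\nu_n(A)=e^{-nr+o(n)}$, where $r:=\inf_{\overline A}I$.

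Let $r_m$ be the minimum of $\max_{i\le m}J_{\theta^i}$ over $\overline A\cap\mathcal K$. These continuous functions increase to $I$ on a compact set, so $r_m\uparrow r$. For fixed $m$, (4.1) shows that Proposition 2 applies with $V=e^{-nr_m+o(n)}$.

There is thus an $n_m$ such that, for $n\ge n_m$, the work and the relative variance are at most $\exp(n[2(r-r_m)+1/m])$. Any sequence $m(n)\to\infty$ with $n_{m(n)}\le n$ for large $n$ has the required property. □

The set $A$ need not be convex, and it may have infinitely many most likely paths.

### 4.3 Time-varying level crossing

For level crossing we obtain polynomial bounds, and $\kappa$ may be finite. Let $d=1$, let $\beta:[0,1]\to(0,\infty]$ be lower semicontinuous, and let

$$A:=\{x:x(t)\ge\beta(t)\text{ for some }t\in[0,1]\}.$$

**Assumption 2** *There is $\theta^*>0$ with $2\theta^*\operatorname{osc}h<\kappa$ such that*

$$g(t):=\max_{0\le\theta\le\theta^*}[\theta\beta(t)-t\Lambda(\theta)]$$

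*attains its minimum at some $t_0\in(0,1]$. Moreover, $\beta(t_0)=t_0\Lambda'(\theta_0)$ for some $\theta_0\in(0,\theta^*]$ with $\Lambda''(\theta_0)>0$.*

Here $g(t)=\infty$ if $\beta(t)=\infty$. The minimizer need not be unique.

**Theorem 4** *Let $h$ be bounded, and let Assumptions 1 and 2 hold. Then $\nu_n(A)$ has an unbiased black-box estimator whose work and relative variance are both $O(n^5)$.*

**Proof.** Put $x_0:=\Lambda'(\theta_0)$ and $r:=g(t_0)=t_0[\theta_0x_0-\Lambda(\theta_0)]$.

*The variance.* Use the $O(n^2)$ twists $\theta S_k$, with $1\le k\le n$ and $\theta\in\{i\theta^*/n:0\le i\le n\}$. Suppose that $X_n(t)\ge\beta(t)$. Take $k=\lceil nt\rceil$, and take $\theta$ within $\theta^*/n$ of the maximizer defining $g(t)$. Since $\beta(t)\le H$ and $\Lambda$ is $H$-Lipschitz, (3.8) gives

$$\theta S_k-\log\mathbb Ee^{\theta S_k}\ge ng(t)-C\ge nr-C.$$

Proposition 2 therefore yields work $O(n^5)$ and variance $O(n^4e^{-2nr})$.

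*The probability.* It remains to show that $\nu_n(A)\ge C^{-1}n^{-1/2}e^{-nr}$. We use a test function whose Fourier transform has compact support, as in Stone (1965).

Let $v:=\Lambda''(\theta_0)$, and let $\chi_k$ be the characteristic function of $S_k-kx_0$ under the law twisted by $\theta_0S_k$. By Proposition 1, there is $\delta>0$ such that $|\chi_k(s)|\le Ce^{-kvs^2/4}$ for $|s|\le\delta$. Moreover, $\chi_k(s/\sqrt k)\to e^{-vs^2/2}$. The function

$$G(y):=\Big(1-\frac{y^2}{R^2}\Big)\Big(\frac{\sin(\delta y/4)}{\delta y/4}\Big)^4$$

is integrable, lies below $\mathbf 1_{[-R,R]}$, and has Fourier transform supported in $[-\delta,\delta]$. Fix $R$ so large that $\int G>0$.

By Fourier inversion and dominated convergence, $\sqrt k$ times the twisted expectation of $G(S_k-kx_0-2H-R)$ tends to $(2\pi v)^{-1/2}\int G$. So the event $2H\le S_k-kx_0\le2H+2R$ has twisted probability at least $C^{-1}k^{-1/2}$ for large $k$. Removing the twist and using (3.8),

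$$\mathbb P(S_k\ge kx_0+2H)\ge C^{-1}k^{-1/2}e^{-k[\theta_0x_0-\Lambda(\theta_0)]}.$$

Take $k=\lceil nt_0\rceil$. Since $|x_0|\le H$, this event implies $X_n(t_0)\ge\beta(t_0)$. □

We have not tried to optimize the exponents in Theorem 4.

## 5. Discussion

The criterion of Dieker and Mandjes decides whether samples from a twist would be useful. Theorem 1 decides, for all twists of a given strength, whether a simulator can supply them. The example in Subsection 3.4 shows that a positive answer to the first question does not imply one to the second.

The lower bound concerns the worst twist at each horizon, and procedures that do not inspect the state. A particular twist of strength above $\kappa$ may be easy, and a method that exploits the structure of a model may succeed where black-box methods fail. Theorem 1 makes no claim at $a=\kappa$.

The upper bound assumes a stationary start and bounded summands. Its constant is not explicit, because Lemma 3 is proved by contradiction. Likewise, the admissible growth of $m(n)$ in Theorem 3 depends on the problem. Unbounded observables would need a version of the escape rate that also accounts for large single increments, and we leave this open.
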